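# A sixteenth-root law for the discontinuous leverage effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $n$ noisy prices per day, a volatility jump can be measured only with an error of order $n^{-1/8}$. Evidence on the discontinuous leverage effect, the covariation of price and volatility jumps, therefore rests on pooling many jumps. We determine how much pooling can achieve. Over $T$ days, the minimax rate for the average effect is $n^{-1/8}T^{-1/16}$, rather than $n^{-1/8}T^{-1/2}$, until it reaches a floor of $n^{-1/4}$ that no time span can lower. The reason is that the size of a price jump may depend on the error with which the volatility jump is measured. The rate is attained by pre-averaging over unusually short blocks. The same law governs jumps of infinite activity on a fixed span. For the effects of upward and downward price jumps, we find the minimax exponent for every price-jump activity $r<2$. We also answer the open question of whether the full effect admits a distribution theory. A feasible central limit theorem holds for every $r<2$, whereas for $r=2$ no estimator is consistent.

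*Keywords:* High-frequency data, market microstructure, minimax rate, news impact, price jump, volatility jump

## 1 Introduction

How volatility responds to a jump in prices matters for option pricing and for risk premia, and the evidence is divided. Bandi and Renò (2016) report a strongly negative correlation between the two jump sizes, while Jacod et al. (2017) find little. Bibinger, Neely and Winkelmann (2019), henceforth BNW, study 320 stocks over 1,509 days. They find no prevalent unconditional discontinuous leverage effect (DLE), but strong effects of opposite signs for upward and downward price jumps. Each of these studies combines many volatility jumps, all of them poorly measured.

Most of the available theory keeps the time span fixed. Without microstructure noise, Jacod and Todorov (2010) test for common jumps and Aït-Sahalia et al. (2017) estimate the DLE. Under noise, Bibinger and Winkelmann (2018) estimate volatility jumps, and BNW prove a central limit theorem for the DLE at rates arbitrarily close to $n^{1/8}$. That theorem covers finitely many price jumps, and BNW leave open whether any distribution theory exists when all small jumps are included. Jacod et al. (2017) let the span grow, in a test without noise.

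Optimal rates are known for neighbouring problems. Jacod and Reiß (2014) treat integrated volatility under jumps. Liu (2026) obtains the rate $n^{-1/4}\vee n^{-(2-r)/4}$ for the continuous leverage effect, with continuous volatility, no noise and a fixed span. We know of no lower bound that describes the accumulation of errors over many cojumps.

In the fixed-span limit theorems, errors at different jumps are conditionally independent. This suggests that an average over $T$ days has an error of order $n^{-1/8}T^{-1/2}$. Our main result is that, under the usual semimartingale assumptions, the best possible error is
$$
n^{-1/8}\,T^{-1/16}.
$$
Upper and lower bounds agree up to constants for $T\le n^{2-\varepsilon}$, for any $\varepsilon>0$, and they hold for both the unconditional and the sign-conditioned DLE. Consequently, the population effect can be estimated at the rate $\sqrt T$ if and only if $T=O(n^{2/7})$. Effects of order $n^{-1/4}$ are not identified, however long the sample.

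The lower bound comes from a selection effect. The data cannot tell whether volatility moved at a price jump or shortly before it. We let the size of the price jump depend on this unobservable split, in a way that leaves the law of the data almost unchanged. The upper bound uses the one source of error on which price jumps cannot depend, namely the microstructure noise. Short pre-averaging blocks trade a smaller error from the efficient price for a larger error from the noise, and the latter averages out.

Infinite jump activity poses the same pooling problem within one day. We obtain the minimax exponent for the sign-conditioned DLE as a function of the activities of price and volatility jumps. It has four regimes. We then answer the question of BNW, for the unconditional and the sign-conditioned effect. There is a feasible central limit theorem whenever $r<2$. At $r=2$, which their assumptions allow, the DLE cannot be estimated consistently, although the continuous price path determines it.

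Section 2 sets up the model. Section 3 constructs the estimators and states the results, and Section 4 discusses them. All proofs are in the Appendix.

## 2 Statistical model and assumptions

Let $T\ge1$ be an integer. On $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, the log price $X$ and its squared volatility $c=\sigma^2$ follow
$$
dX_t=b_t\,dt+\sigma_t\,dW_t+\int x\,(\mu-\nu)(dt,dx,dy),\qquad
dc_t=\tilde b_t\,dt+\tilde\sigma_t\,d\tilde W_t+\int y\,(\mu-\nu)(dt,dx,dy)
$$
for $t\in[0,T]$. The Brownian motions may be correlated. The jump measure $\mu$ of $(X,c)$ has compensator $\nu=\nu_t(dx,dy)\,dt$. We fix a constant $K\ge10$.

**Assumption 1.** The processes $|b_t|$, $|\tilde b_t|$, $c_t$, $|\tilde\sigma_t|$, $|\Delta X_t|$ and $\int(x^2+y^2)\,d\nu_t$ are bounded by $K$.

**Assumption 2.** For given $r\in\{0\}\cup[1,2]$ and $s\in[1,2]$, we have $\int(|x|^r+|y|^s)\,d\nu_t\le K$, where $|x|^0=1_{\{x\ne0\}}$.

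We write $\mathcal P_T(r,s)$ for the class of these models. For $r=0$, price jumps have bounded intensity. Jumps of finite variation are covered by the index $1$, and the index $2$ is no restriction on activity.

**Assumption 3.** We observe $Y_i=X_{i/n}+\epsilon_i$, $i=0,\dots,nT$. The $\epsilon_i$ are i.i.d. and independent of $\mathcal F$. Their law is fixed and centered, with variance $\eta^2\ge0$ and finite moments of all orders.

**Remark 1.** Assumptions 1 and 2 are the bounded versions of the standard conditions for semimartingale volatility. As in BNW and in Jacod and Reiß (2014), the kernel $\nu_t$ is only required to be predictable. The law of the next jump may thus depend on the recent paths of price and volatility. Our lower bounds use this freedom.

Throughout, $f\not\equiv0$ is positively homogeneous, that is, $f(ax)=af(x)$ for $a\ge0$. The target is
$$
L_T=\frac1T\sum_{t\le T}f(\Delta X_t)\,\Delta c_t .
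$$
The choice $f(x)=x$ gives the DLE. The choices $f(x)=x1_{\{x>0\}}$ and $f(x)=x1_{\{x<0\}}$ give its sign-conditioned versions. Note that $f$ is linear if and only if $f(1)+f(-1)=0$.

## 3 Inference on the discontinuous leverage effect

### 3.1 Price-jump and volatility-jump estimation

We combine pre-averaging (Jacod et al., 2009) and truncation (Mancini, 2009) with a split of the observations into three interleaved subsamples. One subsample measures price jumps, and the other two measure volatility.

Call a length $d$ *admissible* if $nd/6\in\{1,2,4,8,\dots\}$. Let $I$ be a left-open interval of admissible length $d$ that starts at a multiple of $6/n$. For $j=0,1,2$, consider the observations with $i\equiv j \pmod 3$. Let $R^{(j)}(I)$ be their mean over the right half of $I$ minus their mean over the left half. Then
$$
R^{(j)}(I)=\int g_I^{(j)}\,dX+e_I^{(j)},
$$
where $g_I^{(j)}$ is a known step function on $I$ with values in $[0,1]$. The noise term $e_I^{(j)}$ has variance $\eta_d^2=12\eta^2/(nd)$. Put $\psi_d=\int g_I^{(1)}g_I^{(2)}dt$. The ratio $\psi_d/d$ is positive, depends only on $nd$ and tends to $1/3$ as $nd\to\infty$. Hence $\psi_d\asymp d$.

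Let $h$ be the admissible length in $[n^{-1/2},2n^{-1/2})$. Set $t_k=kh$ and call $(t_{k-1},t_k]$ bin $k$. Price jumps are measured by
$$
Z_k=R^{(0)}\big((t_{k-1},t_{k+1}]\big),
$$
a statistic of the type used by Lee and Mykland (2012). Its weight function $g_k$ satisfies $g_{k-1}+g_k=1$ on bin $k$. A jump is therefore split between two statistics, as in Mykland and Zhang (2016). Because $f$ is homogeneous, the split causes no bias.

Let $\bar r=r\vee1$. For $r<2$, fix $0<\iota<(2-\bar r)/48$ and set $u=n^{-1/4+\iota}$. For admissible $d\le h$, divide bin $l$ into blocks $I$ of length $d$ and define
$$
V_l=B_l\,\frac dh\sum_{I}\frac{R^{(1)}(I)R^{(2)}(I)}{\psi_d},\qquad B_l=1_{\{|Z_{l-1}|+|Z_l|\le u\}} .
$$
The two factors carry independent noise, so no bias correction is needed. With $M=\lceil d^{1/2}/h\rceil\ge2$ and a function $\varphi$, let
$$
\widehat L(\varphi,d)=\frac1T\sum_k\varphi(Z_k)\,\frac1M\Big(\sum_{l=k+3}^{k+M+2}V_l-\sum_{l=k-M-1}^{k-2}V_l\Big)=\frac1T\sum_l\omega_lV_l. \tag{1}
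$$
Here $k$ ranges over the indices with $10n^{-1/4}\le t_k\le T-10n^{-1/4}$. Writing $A_k=\varphi(Z_k)$ for these indices and $A_k=0$ otherwise, the weights are
$$
\omega_l=\frac1M\Big(\sum_{k=l-M-2}^{l-3}A_k-\sum_{k=l+2}^{l+M+1}A_k\Big).
$$
For $\varphi$ we use the truncations $f_a(z)=f(z)\min\{1,(|z|/a-1)^+\}$. They vanish on $[-a,a]$ and are Lipschitz uniformly in $a$.

### 3.2 Pooling over a long time span

A volatility estimate over a window of length $H$ has three errors:

- the movement of volatility, of order $H^{1/2}$;
- the sampling error of the efficient returns, of order $(d/H)^{1/2}$;
- the error due to noise, of order $(d/H)^{1/2}/(nd^2)$.

Price jumps can be correlated with the first two, which for $H\asymp d^{1/2}$ add up to $d^{1/4}$. Averaging over $N$ jumps divides the third by $\sqrt N$. Balancing the two contributions gives $d\asymp n^{-1/2}N^{-1/4}$. We therefore let $d(N)$ be the largest admissible length not exceeding $n^{-1/2}N^{-1/4}\vee 6/n$.

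**Proposition 3.1.** *Under Assumption 3 there is a constant $C$ such that, for all large $n$ and all $T$,*
$$
\sup_{\mathcal P_T(0,s)}\mathbb E\big|\widehat L(f_u,d(T))-L_T\big|\le C\big(n^{-1/8}T^{-1/16}+n^{-1/4+3\iota}\big).
$$

The first term dominates for $T\le n^{2-48\iota}$. No estimator improves on it.

**Proposition 3.2.** *Let $\delta_{n,T}=n^{-1/8}T^{-1/16}\vee n^{-1/4}$.*

*(i) Suppose the noise is Gaussian with $\eta>0$. There is $\gamma>0$ such that, for all large $n$ and all $T$,*
$$
\inf_{\widehat L}\ \sup_{\mathcal P_T(0,s)}\mathbb P\big(|\widehat L-L_T|>\gamma\,\delta_{n,T}\big)\ge\gamma,
$$
*where the infimum is over all estimators. If $T=T_n\to\infty$, the limit inferior of the left-hand side exceeds any given number below $1/2$ once $\gamma$ is small enough.*

*(ii) Let the noise be arbitrary or absent. For some $\gamma>0$, all large $n$ and all $T$, there are two models in $\mathcal P_T(0,s)$ under which the observations have exactly the same law. In the first, price-jump sizes are independent of the volatility path and $\mathbb EL_T=0$. In the second, $|\mathbb EL_T|\ge\gamma n^{-1/4}$.*

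In particular, when $T\to\infty$, no confidence interval of length $o(\delta_{n,T})$ has uniform asymptotic coverage above one half.

The proof exchanges a volatility jump with the diffusive movement that precedes it. The size of the price jump is then tied to the true order of the two by the acceptance rule of Metropolis et al. (1953). The symmetry of that rule hides the dependence from the observer. For nonlinear $f$, the price is a martingale in both models.

Asset pricing models restrict the population effect
$$
\Lambda_T=\frac1T\int_0^T\!\!\int f(x)\,y\,\nu_t(dx,dy)\,dt .
$$
An observer of the paths of $X$ and $c$ could estimate it at the rate $\sqrt T$.

**Corollary 3.3.** *Suppose the noise is Gaussian with $\eta>0$, and let $T=T_n$. There are estimators for which $\sqrt T(\widehat L-\Lambda_T)$ is bounded in probability, uniformly over $\mathcal P_T(0,s)$, if and only if $T=O(n^{2/7})$.*

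### 3.3 Jumps of infinite activity

Now let $T=1$ and $1\le r<2$. A day contains up to about $a^{-r}$ price jumps of size $a$, so each size needs its own block length. Define
$$
\kappa=\frac1r+\frac1s-1,\qquad \alpha=\min\Big\{\frac r4,\ \frac{2s}{16-s},\ \frac{s(2-r)}4\Big\},\qquad \rho=\min\Big\{\frac18,\ \kappa\alpha\Big\}. \tag{2}
$$
Let $a_j=2^{-j}$, and let $J$ be the largest integer with $a_J\ge n^{-\alpha/r}\vee u$. With $\varphi_0=f_1$ and $\varphi_j=f_{a_j}-f_{a_{j-1}}$, set
$$
\widehat L=\sum_{j=0}^J\widehat L\big(\varphi_j,d(a_j^{-r})\big). \tag{3}
$$

**Proposition 3.4.** *Let $1\le r<2$ and $1\le s\le2$.*

*(i) Under Assumption 3, the estimator (3) satisfies $\sup_{\mathcal P_1(r,s)}\mathbb E|\widehat L-L_1|=O(n^{-\rho+4\iota})$.*

*(ii) If the noise is Gaussian with $\eta>0$ and $f$ is not linear, then for every $\rho'>\rho$,*
$$
\liminf_{n\to\infty}\ \inf_{\widehat L}\ \sup_{\mathcal P_1(r,s)}\mathbb P\big(|\widehat L-L_1|>n^{-\rho'}\big)>0 .
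$$

Thus $\rho$ is the minimax exponent for the sign-conditioned DLE. Only about the $n^\alpha$ largest price jumps are worth using. The three entries of $\alpha$ correspond to three obstacles. Price jumps below $n^{-1/4}$ are invisible, errors accumulate according to the sixteenth-root law, and small price jumps imitate volatility.

**Example 1.** For volatility jumps of finite variation, $s=1$, the exponent is $1/8$ up to $r=16/15$. It is $2/(15r)$ up to $r=22/15$, and $(2-r)/(4r)$ thereafter.

**Example 2.** For unrestricted volatility jumps, $s=2$, the exponent is $(2-r)/8$ up to $r=8/7$. It is $(2-r)/(7r)$ up to $r=10/7$, and $(2-r)^2/(4r)$ thereafter.

The exponent vanishes as $r\uparrow2$. This also happens for integrated volatility, which can nevertheless be estimated consistently for every Itô semimartingale. The DLE behaves differently.

**Proposition 3.5.** *Let $T=1$, with arbitrary noise or none. Suppose $\widehat L_n\to L_1$ in probability for every model that belongs to $\mathcal P_1(0,1)$ for some $K$. Then there is a fixed martingale in $\mathcal P_1(2,1)$ with $c\equiv1$, and hence $L_1=0$, for which $|\widehat L_n|\to\infty$ in probability along a subsequence.*

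This process satisfies Assumptions 1 and 2 of BNW with $r=2$.

### 3.4 Feasible central limit theorem

If the blocks are shortened a little further, the noise dominates all other errors. It then supplies a normal limit conditionally on the whole efficient price path. We consider two settings.

**(a)** Let $r=0$ and $T\le n^{2-48\iota}$. Choose an admissible $d$ with $nd^2\sqrt T\to0$. Put $\varphi=f_u$ and $\widehat L^*=\widehat L(\varphi,d)$.

**(b)** Let $1\le r<2$, $T=1$ and $0<\beta<\rho-4\iota$. Choose an admissible $d\asymp n^{-4(1-\beta)/7}$ and $j_0=\lceil\log_2\log n\rceil$. Put $\varphi=f_{a_{j_0}}$. Obtain $\widehat L^*$ by replacing the terms $j\le j_0$ of (3) with $\widehat L(\varphi,d)$.

With the weights $\omega_l$ of $\widehat L(\varphi,d)$ and $\hat\eta^2=(2nT)^{-1}\sum_i(Y_i-Y_{i-1})^2$, define
$$
\widehat S^2=\Big(\frac{12\hat\eta^2}{nd\,\psi_d}\Big)^2\frac{d}{hT^2}\sum_l\omega_l^2B_l,\qquad S(d)=T^{-1/2}n^{-1}d^{-7/4}.
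$$
For $\gamma>0$, let $\Omega_\gamma$ be the event that at least $\gamma T$ price jumps satisfy $|f(\Delta X_t)|>\gamma$.

**Proposition 3.6.** *Under Assumption 3 with $\eta>0$, in settings (a) and (b) and for every $\gamma>0$,*
$$
\sup_{\mathcal P_T(r,s)}\ \sup_{z\in\mathbb R}\Big|\mathbb P\Big(\frac{\widehat L^*-L_T}{\widehat S}\le z,\ \Omega_\gamma\Big)-\Phi(z)\,\mathbb P(\Omega_\gamma)\Big|\to0,
$$
*where $\Phi$ is the standard normal distribution function. On $\Omega_\gamma$, the ratio $\widehat S/S(d)$ and its inverse are uniformly bounded in probability.*

In setting (a), $S(d)=(nd^2\sqrt T)^{-7/8}\delta_{n,T}$. The confidence intervals therefore exceed the minimax rate by a factor that may diverge arbitrarily slowly. In setting (b), $S(d)\asymp n^{-\beta}$, with $\beta$ arbitrarily close to $\rho$. For a fixed model, letting $\gamma\downarrow0$ gives the limit theorem on the event that $f(\Delta X_t)\ne0$ for some $t$.

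## 4 Conclusion

Errors in estimated volatility jumps need not cancel when they are weighted or sorted by price jumps. Under the standard assumptions, pooling over $T$ days gains a factor $T^{1/16}$ and no more. For the median of about 6,000 daily trades in BNW, $n^{2/7}$ is about 12, while their sample has about 74 cojumps per stock. This comparison ignores constants and does not show that the large effects they report are spurious. It does suggest that the selection effect matters at realistic sample sizes. Proposition 3.6 gives inference that allows for it.

Several questions remain. For linear $f$ and $1<r<2$, we prove the upper bound and the limit theorem, but no matching lower bound. Proposition 3.4 determines exponents and leaves logarithmic factors open. Faster rates may be possible if $\nu_t$ is smooth in time. Finally, we have not studied the finite-sample behaviour of the estimators.

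## Appendix: Proofs

Constants implied by $\lesssim$ do not depend on $n$, $T$, $d$, the truncation level or the model, and $n$ is large. Let $\mathcal G_t=\mathcal F_t\vee\sigma(\epsilon_i:i/n\le t)$ and $\mathcal H=\mathcal F\vee\sigma(\epsilon_i:i\equiv0\bmod 3)$. The bounds in the assumptions are deterministic. Every estimate below for increments and noise after time $t$ therefore also holds conditionally on $\mathcal G_t$.

For the upper bounds, put
$$
w=n^{-1/4},\qquad q=w^{2-\bar r},\qquad \varpi=1-r(1-1/s).
$$
Then $h\asymp w^2$ and $w\le q\le n^{-3\iota}$. A jump is *big* if $|\Delta X_t|>w$. Assumption 2 and Hölder's inequality give
$$
h\,\nu_t(|x|>w)\lesssim q,\qquad \int_{|x|>w}|x|\,d\nu_t\lesssim \frac qw,\qquad \int_{|x|\le w}x^2\,d\nu_t\lesssim q, \tag{4}
$$
$$
\int_{|x|>w}|y|\,d\nu_t\lesssim w^{\varpi-1},\qquad \int(|x|\wedge a)|y|\,d\nu_t\lesssim a^\varpi. \tag{5}
$$

Obtain $X'$ and $c'$ from $X$ and $c$ by removing their jumps at the times of big jumps. Their drifts are $O(q/w)$ and $O(1/w)$, respectively. The martingale part $\mathcal M$ of $X'$ has bounded variance rate and jumps bounded by $w$. Let $Z_k'$ be $Z_k$ with $X'$ in place of $X$, and let $C_k'=c'_{t_{k+1}}-c'_{t_{k-1}}$. By the Burkholder–Rosenthal inequality, for every $p$,
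$$
\|Z_k'\|_p\lesssim w,\qquad \mathbb P(|Z'_k|>u/2)\lesssim n^{-p},\qquad \|C_k'\|_2\lesssim w. \tag{6}
$$

Let $(\tau_i,x_i,y_i)$ list the big jumps in a bounded number of consecutive bins. For $F\ge0$, let $\|F\|$ be a deterministic bound on $\int_{|x|>w}F\,d\nu_t$. Then
$$
\mathbb E\sum_{i\ne j}F(x_i,y_i)G(x_j,y_j)\lesssim h^2\|F\|\,\|G\|,\qquad
\mathbb E\sum_iF(x_i,y_i)\big(|Z_k'|+|C_k'|\big)\lesssim hw\|F\|. \tag{7}
$$
For the first bound, compensate the later jump and then the earlier one. For the second, split the increments of $X'$ and $c'$ at $\tau_i$, where neither process jumps. The earlier part is the value at $\tau_i$ of a predictable process with $L^1$ norm $O(w)$ at each fixed time, so compensation applies. The later part has conditional $L^1$ norm $O(w)$. The noise is independent of the jumps.

We also need
$$
\mathbb E\big[|Z_k|^p1_{\{|Z_k|>u\}}\big]\lesssim h,\qquad \bar r\le p\le2. \tag{8}
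$$
By (6), it suffices to bound the $p$th moment of $\sum_i|x_i|$. Its compensator contributes at most a multiple of $(wq)^{\bar r}=w^{\bar r(3-\bar r)}\le w^2$. Its martingale part contributes at most a multiple of $\mathbb E(\sum x_i^2)^{p/2}\le\mathbb E\sum|x_i|^p\lesssim h$.

### A.1 Proof of Proposition 3.1

The first three steps hold for all $r<2$ and are used again later.

*Step 1: the volatility estimates.* With sums over the blocks of bin $l$, set
$$
Q_l(X)=\frac d{h\psi_d}\sum_I\int g_I^{(1)}dX\int g_I^{(2)}dX,\qquad Q_l^*(X)=\frac1h\sum_I\sum_{j=1,2}\Big(\int g_I^{(j)}dX\Big)^2 .
$$
Then $\mathbb E[V_l|\mathcal H]=B_lQ_l(X)$ and $|Q_l|\lesssim Q_l^*$. Burkholder's inequality gives
$$
\Big\|\sum_I\Big(\int g^{(j)}_Id\mathcal M\Big)^2\Big\|_p\lesssim\Big\|\sum_I\int g^{(j)}_Id\mathcal M\Big\|_{2p}^2\lesssim h .
$$
The drift contributes $O(dq^2/w^2)$ to $Q_l^*(X')$. Hence $\|Q_l^*(X')\|_p\lesssim1$ for all $p$.

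Let $E_l$ be the event that $B_l=0$ or that a big jump occurs in bins $l-1,l,l+1$. By (4) and (6), $\mathbb P(E_l)\lesssim q$. Outside $E_l$ we have $B_lQ_l(X)=Q_l(X')$. In general, $Q_l^*(X)\lesssim Q_l^*(X')+\Theta^2/h$, where $\Theta$ is the sum of the absolute big jumps in bin $l$.

Suppose the three bins contain exactly one big jump and it lies in bin $l$. It then equals $Z_{l-1}+Z_l-Z'_{l-1}-Z'_l$, so $B_l\Theta\le u+|Z'_{l-1}|+|Z'_l|$. If they contain at least two, then $\Theta^2\le2\sum_{i\ne j}x_i^2$, and the latter sum has mean $O(hq)$ by (7). Hölder's inequality on $E_l$, with $p$ large, now yields
$$
\mathbb E|B_lQ_l(X)-Q_l(X')|\lesssim n^{3\iota}q,\qquad \mathbb E[B_lQ_l^*(X)]\lesssim1. \tag{9}
$$

Integration by parts gives
$$
\int g_I^{(1)}dX'\int g_I^{(2)}dX'=\int g_I^{(1)}g_I^{(2)}c_t\,dt+N_I+N_I'.
$$
The $N_I$ are the iterated integrals with respect to $\mathcal M$. They are martingale differences with $\mathbb EN_I^2\lesssim d^2$. The term $N_I'$ collects the squared small jumps and the drift. Since $d\lesssim w^2$, (4) implies
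$$
\mathbb E|N_I'|\lesssim dq+d^{3/2}q/w+(dq/w)^2\lesssim dq .
$$
A window of $M$ bins has length of order $d^{1/2}$ and contains of order $d^{-1/2}$ blocks. The average of $N_I/\psi_d$ over the window, and the increments of $c$ within it, are thus $O(d^{1/4})$ in $L^2$. For any fixed $t$ within two bins of the window, we conclude that
$$
\mathbb E\Big|\frac1M\sum_l\mathbb E[V_l|\mathcal H]-c_t\Big|\lesssim d^{1/4}+n^{3\iota}q. \tag{10}
$$

*Step 2: the weighted sum.* Suppose $\mathbb E[|A_k|^j\,|\,\mathcal G_{t_{k-1}}]\le hm_j$ for $j=1,2$, with constants $m_1,m_2$. Define
$$
\widetilde L(\varphi)=\frac1T\sum_kA_k\,(c_{t_{k+1}}-c_{t_{k-1}}).
$$
For the right window in (1), apply (10) conditionally on $\mathcal G_{t_{k+1}}$. The error of the left window is $\mathcal G_{t_{k-1}}$-measurable, so there we first take the conditional mean of $|A_k|$. This gives
$$
\mathbb E\big|\mathbb E[\widehat L(\varphi,d)|\mathcal H]-\widetilde L(\varphi)\big|\lesssim m_1\big(d^{1/4}+n^{3\iota}q\big). \tag{11}
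$$

A sum of $M$ consecutive $|A_k|$ has second moment $O(Mhm_2+(Mhm_1)^2)$, by conditioning in all non-adjacent products. Let $F_l\ge0$ be $\mathcal G_{t_{l+1}}$-measurable with $\mathbb E[F_l|\mathcal G_{t_{l-2}}]\le1$. The first sum in $\omega_l$ is $\mathcal G_{t_{l-2}}$-measurable, and the second uses only data after $t_{l+1}$. Therefore
$$
\mathbb E\sum_l\omega_l^2F_l\lesssim\frac TM\big(m_2+d^{1/2}m_1^2\big). \tag{12}
$$
Given $\mathcal H$, the $V_l$ are independent, and
$$
\operatorname{Var}(V_l|\mathcal H)=B_l\frac{d}{h\psi_d^2}\big(\eta_d^4+d\,\eta_d^2\,Q_l^*(X)\big)\lesssim\frac dh\,(nd^2)^{-2}\big(1+nd^2B_lQ_l^*(X)\big). \tag{13}
$$
As $nd^2\le4$ and $Mh\asymp d^{1/2}$, (9), (12) and (13) give
$$
\mathbb E\big(\widehat L(\varphi,d)-\mathbb E[\widehat L(\varphi,d)|\mathcal H]\big)^2\lesssim S(d)^2\big(m_2+d^{1/2}m_1^2\big). \tag{14}
$$

*Step 3: discretization.* We claim that
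$$
\mathbb E|\widetilde L(f_a)-L_T|\lesssim a^\varpi+q,\qquad u\le a\le1. \tag{15}
$$
List the big jumps in bins $k$ and $k+1$, and put $z_i=g_k(\tau_i)x_i$. Then
$$
\begin{aligned}
f_a(Z_k)(c_{t_{k+1}}-c_{t_{k-1}})-\sum_if(z_i)y_i
={}&f_a(Z_k)C_k'+\sum_iy_i\big(f_a(Z_k)-f_a(z_i)\big)\\
&+\sum_iy_i(f_a-f)(z_i).
\end{aligned}
$$
We use the bounds
$$
|f_a(Z_k)|\lesssim\sum_i|x_i|+|Z_k'|1_{\{|Z'_k|>u\}},\qquad |f_a(Z_k)-f_a(z_i)|\lesssim|Z_k'|+\sum_{j\ne i}|x_j|,
$$
and $|(f_a-f)(z)|\lesssim|z|\wedge a$. By (4)–(7), the three terms have $L^1$ norms $O(hq)$, $O(hw^\varpi)$ and $O(ha^\varpi)$.

By homogeneity, $\sum_kf(g_k(\tau)x)=f(x)$ outside two boundary zones of length $O(w)$. These zones contribute $O(w)$ to (15). The jumps with $|x|\le w$ contribute $O(w^\varpi)$ by (5). This proves (15).

*Step 4: conclusion.* For $r=0$ we have $q=w$ and $\varpi=1$. By (8), $m_1,m_2\lesssim1$ for $\varphi=f_u$. By (11), (14) and (15), the error is of order $d^{1/4}+S(d)+n^{3\iota}w$. For $d=d(T)$, the first two terms are $O(\delta_{n,T})$. ∎

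### A.2 Proofs of Proposition 3.2 and Corollary 3.3

We write KL for the Kullback–Leibler divergence. For densities $p,p'$ we use Pinsker's inequality and the bounds $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}\le\chi^2$ and $\int p\wedge p'\ge\frac12e^{-\mathrm{KL}}$; see Tsybakov (2009, Section 2.4).

*Step 1: a two-point bound.* Consider two models with $\Gamma=|\mathbb E_1L-\mathbb E_0L|>0$ and $\mathbb E_\theta L^2\le C^2\Gamma^2$ for $\theta=0,1$. Put $\gamma=1/(96C^2)$. If the laws of the data are within $\gamma$ in total variation, then every estimator satisfies
$$
\max_\theta\mathbb P_\theta\big(|\widehat L-L|>\Gamma/16\big)\ge\gamma. \tag{16}
$$
To see this, clip $L$ and $\widehat L$ at $\pm8C^2\Gamma$. Clipping changes $\mathbb E_\theta L$ by at most $\Gamma/8$. If (16) failed, the mean of the clipped estimator would be within $3\Gamma/16+16C^2\Gamma\gamma$ of $\mathbb E_\theta L$ in both models. Its two means differ by at most $16C^2\Gamma\gamma$. Hence $\Gamma\le7\Gamma/8$, a contradiction.

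*Step 2: the models.* Let $m\ge1$ be an integer, $d=m/n$ and $\delta=d^{1/4}\le1/4$. Take $\lambda\ge1$ and $x_0\le1$ with $\lambda\delta^s\le1$ and $\lambda x_0^r\le1$. For the present proposition, $\lambda=x_0=1$. Other values are used in Section A.3, for nonlinear $f$ only.

Divide $[0,T]$ into slots of length $2\delta^2$. Let $c=2+\sin U$, where $U$ is independent of $W$, starts at zero and evolves as follows.

- In the first half of a slot, $U$ is a standard Brownian motion. Call its increment $\xi\sim N(0,\delta^2)$.
- In the second half, $U$ is constant except for at most one jump. The jump is triggered by an exponential clock of rate $\lambda$ and has an independent size $\xi'\sim N(0,\delta^2)$.

On an incomplete last slot, $U$ is constant. The number of jumps has mean of order $N=\lambda T$ and second moment $O(N^2)$.

Consider a slot that starts at $t_*$ and has a jump at $\tau$. In this slot,
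$$
U_t=U_{t_*}+U^{\rm br}_t+\xi\Big(\frac{t-t_*}{\delta^2}\wedge1\Big)+\xi'1_{\{t\ge\tau\}},
$$
where $U^{\rm br}$ is an independent Brownian bridge on the first half and zero afterwards. Let $c^\sharp$ be the volatility path obtained by exchanging $\xi$ and $\xi'$. The exchange preserves the law of $U$ and alters the path only on $(t_*,\tau)$.

Cut $[t_*,\tau]$ at the multiples of $d$. This gives $O(\delta^{-2})$ pieces. Let $\Xi$ be the vector of increments of $X^c=\int\sigma\,dW$ over the pieces. Let $p$ and $p^\sharp$ be its Gaussian densities given $c$ and $c^\sharp$, and let $E=\{|\xi|\vee|\xi'|\le\delta\}$. Under $\mathbb P_\theta$, draw at time $\tau$ a sign $\zeta\in\{-1,1\}$ with conditional mean
$$
\theta\,1_E\,\operatorname{sign}(\Delta c_\tau-\Delta c^\sharp_\tau)\Big(1\wedge\frac{p^\sharp(\Xi)}{p(\Xi)}\Big). \tag{17}
$$
Then draw $\Delta X_\tau/x_0$ from a law $\pi_\zeta$. For linear $f$, let $\pi_\pm$ be the point masses at $\pm1$. Otherwise, let $\pi_+$ be uniform on $\{\pm1\}$ and $\pi_-$ uniform on $\{\pm1/2\}$. In both cases,
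$$
\int f\,d\pi_\zeta=\mathsf A+\mathsf B\zeta\quad\text{with }\mathsf B\ne0 .
$$
Finally, $X$ is the sum of $X^c$ and these jumps.

The quantity (17) depends only on the past and on $\xi'$. The construction is thus adapted, and $(U,W)$ has the same dynamics in both models. The drift of $c$ is at most $(1+\lambda\delta^2)/2\le1$ in absolute value, and $\int|y|^s\,d\nu_t\le\lambda\delta^s$. The drift of $X$ is zero for nonlinear $f$ and at most one in absolute value otherwise. Both models belong to $\mathcal P_T(r,s)$.

*Step 3: the targets differ.* Since $U$ is symmetric, $\mathbb E_0L_T=0$. Condition on the past at $t_*$ and on $\tau$. By (17) and the invariance under the exchange,
$$
\mathbb E_1[\zeta\,\Delta c_\tau]=\frac12\,\mathbb E\Big[1_E\,|\Delta c_\tau-\Delta c_\tau^\sharp|\int p\wedge p^\sharp\Big].
$$
On $E$ we have $|c-c^\sharp|\le2\delta$. The $O(\delta^{-2})$ independent coordinates of $\Xi$ then have variance ratios $1+O(\delta)$. Hence $\mathrm{KL}(p,p^\sharp)\lesssim1$ and $\int p\wedge p^\sharp\gtrsim1$. Also on $E$,
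$$
|\Delta c_\tau-\Delta c^\sharp_\tau|=|\sin(U_{t_*}+\xi')-\sin(U_{t_*}+\xi)|\ge|\xi'-\xi|\,\big(|\cos U_{t_*}|-\delta\big).
$$
It follows that
$$
\mathbb E_1[\zeta\,\Delta c_\tau\,|\,\mathcal F_{t_*},\tau]\gtrsim\delta\,(\cos^2U_{t_*}-\delta)^+. \tag{18}
$$
The variable $U_{t_*}$ is a mixture of centered normals, so $\mathbb E\cos^2U_{t_*}\ge1/2$. Summing over slots gives
$$
\Gamma=|\mathbb E_1L_T|\gtrsim\lambda x_0\delta,\qquad \mathbb E_\theta L_T^2\lesssim(\lambda x_0\delta)^2. \tag{19}
$$

*Step 4: the data are almost equal in law.* Reveal the clocks, the path of $U$ in slots without a jump, the bridges, and the unordered pairs $\{\xi,\xi'\}$. This information has the same law in both models. Given it, each slot with a jump has two equally likely volatility paths $c^+$ and $c^-$, independently across slots. Label them so that $\Delta c^+_\tau\ge\Delta c^-_\tau$.

Reveal also $\Xi$, $\zeta$ and the vector $\Upsilon$ of the variables $X^c_{i/n}-X^c_{t_*}+\epsilon_i$ with $i/n\in(t_*,\tau]$. The observations can be generated from all these quantities by a kernel that does not depend on $\theta$.

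Let $p^\pm$ be the density of $\Xi$, and $k^\pm$ the conditional density of $\Upsilon$ given $\Xi$, under $c^\pm$. Outside $E$, or if the two jump sizes agree, the slot has the same law in both models. Otherwise, (17) shows that $(\Xi,\Upsilon,\zeta)$ has density
$$
\tfrac14\big[p^+k^++p^-k^-+\theta\,\zeta\,(p^+\wedge p^-)(k^+-k^-)\big]. \tag{20}
$$
The $\chi^2$ divergence of $\theta=1$ from $\theta=0$ is therefore at most
$$
\frac12\int(p^+\wedge p^-)\frac{(k^+-k^-)^2}{k^++k^-}\le\int p^+\big(\sqrt{k^+}-\sqrt{k^-}\big)^2\le\int p^+\,\mathrm{KL}(k^+,k^-). \tag{21}
$$

Given $\Xi$, the pieces are independent. Consider a piece $[a,b]$ with increment $\Xi_j$, and put $C(t)=\int_a^tc_v\,dv$. The process $X_t^c-X_a^c$ is conditionally Gaussian, with mean and covariance
$$
\Xi_j\frac{C(t)}{C(b)}\qquad\text{and}\qquad \frac{C(t\wedge t')\,\big(C(b)-C(t\vee t')\big)}{C(b)} .
$$
The covariances under $c^+$ and $c^-$ differ by $O(d\delta)$. The means differ by at most a multiple of $|\Xi_j|$ times the oscillation of $c^+/c^-$ on $[a,b)$.

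On $E$, the difference $U^+-U^-$ of the two driving paths is bounded by $2\delta$ and has Lipschitz constant $2/\delta$ before $\tau$. Writing $c^+/c^-=1+(\sin U^+-\sin U^-)/c^-$, we see that its oscillation is $O(\delta\operatorname{osc}U^{\rm br}+d/\delta)$. This has second moment $O(\delta^6)$.

For Gaussian laws whose covariance matrices dominate $\eta^2$ times the identity, KL is bounded by a constant times the sum of the squared differences of all means and covariance entries. A piece has at most $m-1$ interior observation times, and at its endpoints the two laws agree. Its expected contribution to (21) is thus at most a multiple of
$$
(m-1)\,d\,\delta^6+(m-1)^2d^2\delta^2\le2(m-1)^2\delta^{10}.
$$
Summing over pieces and slots, the laws of the data satisfy
$$
\mathrm{KL}\lesssim N(m-1)^2\delta^8=N(m-1)^2m^2n^{-2}. \tag{22}
$$

*Step 5: conclusion.* Take $m=1\vee\lfloor\gamma_0(n^2/N)^{1/4}\rfloor$ with $\gamma_0\le1$. Then (22) is $O(\gamma_0^4)$, and $\delta\asymp n^{-1/8}N^{-1/16}\vee n^{-1/4}$. The constants in (19) do not depend on $\gamma_0$. For small $\gamma_0$, (16) proves the first claim of (i).

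Now let $T\to\infty$. Centering each slot's contribution at its conditional mean leaves a martingale that contributes $O_{\mathbb P}(\delta T^{-1/2})$ to $L_T$. The term with $\mathsf A$ contributes $O(\delta^2)$ to the normalized sum of conditional means. For slot starts $t<t'$, we have $|\mathbb E[\cos2U_t\cos2U_{t'}]|\le e^{-(t'-t)}$. The average of $\cos^2U_{t_*}$ over slots therefore tends to $1/2$ in probability.

Consequently, $L_T/\delta\to0$ under $\mathbb P_0$. By (18), $|L_T|/\delta$ exceeds a positive constant with $\mathbb P_1$-probability tending to one. An estimator with error below a small multiple of $\delta$ yields a test between the models. The two error probabilities of any test sum to at least $1-O(\gamma_0^2)$. This completes (i).

For (ii), take $m=1$. No piece then has an interior observation time. The conditional laws of $\Upsilon$ agree for any noise, and the law (20) does not depend on $\theta$.

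For Corollary 3.3, note that $\mathbb E(L_T-\Lambda_T)^2\lesssim1/T$. Moreover, $\delta_{n,T}=O(T^{-1/2})$ if and only if $T=O(n^{2/7})$. Sufficiency thus follows from Proposition 3.1. In the two models above, $\mathbb E_\theta\Lambda_T=\mathbb E_\theta L_T$ and $|\Lambda_T|\lesssim\delta$. Hence (16) also applies to $\Lambda_T$, which gives necessity. ∎

### A.3 Proof of Proposition 3.4

*Upper bound.* Put $N_j=a_j^{-r}$. Then $N_j\le n^\alpha\le n^{2/7}$. By (8), the function $\varphi_j$ has $m_1\lesssim a_jN_j$ and $m_2\lesssim a_j^2N_j$. For $d=d(N_j)$,
$$
d^{1/4}\asymp n^{-1/8}N_j^{-1/16},\qquad S(d)\asymp d^{1/4}N_j^{1/2},\qquad d^{1/2}N_j\lesssim1 .
$$
By (11) and (14), the $j$th term of (3) differs from $\widetilde L(\varphi_j)$ in $L^1$ by at most a multiple of
$$
N_j^{1-1/r}\big(n^{-1/8}N_j^{-1/16}+n^{3\iota}q\big). \tag{23}
$$
Each summand is a power of $N_j$, so it suffices to evaluate it at $N_j=1$ and $N_j=n^\alpha$. The definition of $\alpha$ gives $n^{-1/8-\alpha/16}\le n^{-\alpha/s}$ and $q\le n^{-\alpha/s}\le n^{-\kappa\alpha}$. Thus (23) is $O(n^{3\iota-\rho})$.

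There are $O(\log n)$ terms, and $\sum_j\varphi_j=f_{a_J}$. Since $\varpi=r\kappa$ and $a_J\lesssim n^{\iota-\alpha/r}$, the bound (15) is $O(n^{\iota-\kappa\alpha})$. This proves (i).

*Lower bounds from Section A.2.* The choice $\lambda=x_0=1$ gives $n^{-1/8}$. Next take $\lambda=n^{2s/(16-s)}$ and $x_0=\lambda^{-1/r}$. Step 5 then gives $\delta\asymp\lambda^{-1/s}$ with $\lambda\delta^s\le1$. By (19), the lower bound is $\lambda^{-\kappa}$. This is the second entry of $\alpha$ in (2).

The two remaining entries use moment matching, as in Lepski et al. (1999). The last one also hides variance in small jumps, an idea of Jacod and Reiß (2014) that Liu (2026) applies to stochastic variance shifts.

*A smoothing bound.* Let $\Sigma$ be the covariance matrix of $(W_{i/n}+\epsilon_i)_i$, and let $\mathbf 1_t=(1_{\{i/n\ge t\}})_i$. For absolutely continuous $g$ with $g(0)=0$,
$$
\mathbf 1_t^\top\Sigma^{-1}\mathbf 1_t\le\int_0^1g'(v)^2dv+\eta^{-2}\sum_i\big(1_{\{i/n\ge t\}}-g(i/n)\big)^2 .
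$$
This is the data-processing inequality for KL, applied to shifts of $W$ and of the noise. If $g$ rises linearly from $0$ to $1$ on $[t,t+n^{-1/2}]$, the right-hand side is $O(\sqrt n)$. Let $\nabla_t$ be the derivative in direction $\mathbf 1_t$. Any convolution $p$ of $N(0,\Sigma)$ with a probability measure then satisfies
$$
\|\nabla_t^kp\|_{L^1}\le C_k\,n^{k/4}. \tag{24}
$$
The conditional densities of the data below have this form, because $c\ge1$.

Fix a small $\varepsilon>0$, set $z=n^{-1/4-\varepsilon}$, and choose an integer $k\ge2$ with $k\varepsilon>1+2\varepsilon$. In both constructions, $c=2+\sin U$, where $U$ is compound Poisson with rate $\lambda$ and symmetric jumps $\pm\delta$. We take $\delta=\lambda^{-1/s}$ and $x_0=\lambda^{-1/r}$. At each jump of $U$, the ratio $\Delta X/x_0$ is drawn from a symmetric law $\pi_\zeta$. Under $\mathbb P_0$, the signs $\zeta$ are independent and fair. As before, $\mathbb E_\theta L_1^2\lesssim(\lambda x_0\delta)^2=\lambda^{-2\kappa}$.

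*Invisible price jumps.* Take $\lambda=z^{-r}$, so that $x_0=z$. Choose symmetric laws $\pi_\pm$ on $[-1,1]$ with equal moments up to order $k$ and different first absolute moments. They exist because $x$ is linearly independent of the even monomials on $(0,1]$. Since $f(1)+f(-1)\ne0$, we again have $\mathsf B\ne0$.

Under $\mathbb P_1$, let $\zeta$ be the sign of $\Delta c$, with value $1$ at zero. We have $|\Delta c_t|\ge\delta(|\cos U_{t-}|-\delta)$ at each jump, and $\mathbb E\cos^2U_t\ge1/2$. Hence $\Gamma\gtrsim\lambda^{-\kappa}$.

Given $U$, change the laws of the price jumps from $\mathbb P_0$ to $\mathbb P_1$ one at a time. By Taylor's formula and (24), each change costs $O((zn^{1/4})^{k+1})$ in total variation. The expected total is $O(\lambda n^{-\varepsilon(k+1)})=o(1)$. Now (16) gives the lower bound $n^{-\kappa r(1/4+\varepsilon)}$.

*Small jumps that imitate volatility.* Take $\delta=\gamma_1z^{2-r}$ with a small constant $\gamma_1$, and $\lambda=\delta^{-s}$. Group the jumps of $U$ into consecutive pairs. Let $G_t$ be the value of $c$ at the end of the last completed pair, and $G_t=c_0$ before the first. Then $|G-c|\le\delta$.

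Under $\mathbb P_1$, we change only the second sign of those pairs whose two jumps cancel. For such a pair, set $\zeta=\operatorname{sign}(\Delta U)\operatorname{sign}(\cos U^*)$. Here $\Delta U$ is the second jump and $U^*$ is the value before the pair.

Given the jump times and the pair sums, all signs are still independent and fair. Thus $G$ and the price jumps have the same joint law in both models. For a cancelling pair, the second jump has $\mathbb E_1[\zeta\Delta c\,|\,U^*]=|\cos U^*|\sin\delta$. Since $\mathbb E\cos^2U^*\ge1/2$, we get $\Gamma\gtrsim\lambda^{-\kappa}$.

It remains to hide $G-c$. Choose a finitely supported signed measure $\mathfrak m$ on $(0,1]$ with $\int x^j\,d\mathfrak m=1_{\{j=2\}}$ for $2\le j\le k$. Let $\mathfrak m_z$ be its image under $x\mapsto zx$. Add to $X$ a compensated, conditionally Poisson component with intensity
$$
z^{-2}\big(\delta|\mathfrak m_z|+(G-c)_{t-}\,\mathfrak m_z\big)\ge0 .
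$$
Its $r$th absolute moment is $O(\gamma_1)$, so both models belong to $\mathcal P_1(r,s)$ for small $\gamma_1$. The added jumps do not affect $L_1$.

Condition on $U$ and on the price jumps at its jump times. For $v\in[0,1]$, let $p_v$ be the density of the data when the Brownian variance is $c+v(G-c)$ and the term $G-c$ in the added intensity is multiplied by $1-v$. Differentiating the Lévy–Khintchine formula gives
$$
\partial_vp_v=\int_0^1(G-c)_t\Big[\tfrac12\nabla_t^2p_v-z^{-2}\!\int\big(p_v(\cdot-zx\mathbf 1_t)-p_v+zx\nabla_tp_v\big)\,\mathfrak m(dx)\Big]dt .
$$
All Taylor terms up to order $k$ cancel. By (24), $\|p_1-p_0\|_{L^1}\lesssim z^{-2}(zn^{1/4})^{k+1}=o(1)$.

The density $p_1$ depends only on $G$ and the conditioned price jumps, so its mixture is the same in both models. The laws of the data are therefore $o(1)$ apart. Now (16) gives the lower bound $n^{-\kappa s(2-r)(1/4+\varepsilon)}$. Since $\varepsilon$ is arbitrary, the four bounds together prove (ii). ∎

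### A.4 Proof of Proposition 3.5

We add independent pure-jump martingales to $X^0=W$, one at a time. Set $n_0=1$. Suppose $X^{j-1}$ and $n_{j-1}$ have been chosen, and that $X^{j-1}$ has bounded jump intensity. Put $\varepsilon_j=2^{-j}/n_{j-1}$.

Take a Poisson process of rate $\lambda$, with independent fair signs $\zeta_i$ at its points and an initial sign $\zeta_0$. Let $x_0=(\varepsilon_j/\lambda)^{1/2}$. At the $i$th point, let the process $H$ jump by $x_0$ times a draw from $\pi_{\zeta_i}$, with $\pi_\pm$ as in Section A.2. Then $H$ is a martingale with variance rate at most $\varepsilon_j$. Let $D_t=\varepsilon_j$ if the latest sign is positive, and $D_t=0$ otherwise.

Consider the auxiliary price
$$
\int(1+D)^{1/2}dW+(X^{j-1}-W)+H .
$$
It belongs to $\mathcal P_1(0,1)$ for some $K$. Its effect $L_1$ is a sum of one-dependent terms with mean $x_0\varepsilon_j\mathsf B/2$. Hence $L_1/(\lambda^{1/2}\varepsilon_j^{3/2})\to\mathsf B/2$ in probability as $\lambda\to\infty$. Fix $\lambda\ge1$ so that $\mathbb P(|L_1|>2j)\ge1-2^{-j}$. By consistency, there is $n_j>n_{j-1}$ with $\mathbb P(|\widehat L_{n_j}|>j)\ge1-2^{1-j}$ in the auxiliary model.

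Let $H'$ have symmetric jumps $\pm z$ at total rate $D_{t-}/z^2$, and set $X^j=X^{j-1}+H+H'$. Given $D$, the $n_j$ increments of $H'$ converge in law, as $z\to0$, to independent normals whose variances are the corresponding integrals of $D$. After convolution with the increments of $W$, the convergence holds in total variation, by Scheffé's lemma. Adding noise cannot increase this distance. For a small enough $z\le1$, we thus have $\mathbb P(|\widehat L_{n_j}|>j)\ge1-2^{2-j}$ under $X^j$.

The processes $X^j$ converge in $L^2$ to a martingale $X$ with $c\equiv1$ and $\int x^2d\nu_t\le2\sum_j\varepsilon_j\le2$. Stage $j$ is driven by Poisson measures of masses $\lambda$ and $\varepsilon_j/z^2$, with jumps bounded by $x_0$ and $z$. The jump coefficient is therefore dominated by a square-integrable deterministic function, as BNW require.

Given all jumps, the increments of $X$ and $X^j$ are Gaussian and differ by a shift. The expected KL divergence at sample size $n_j$ is at most $n_j\sum_{i>j}\varepsilon_i\le2^{-j}$. Hence $\mathbb P(|\widehat L_{n_j}|>j)\to1$ under $X$. ∎

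### A.5 Proof of Proposition 3.6

All estimates are uniform over the class. Write $\varphi=f_a$, with $a=u$ or $a=a_{j_0}$. In both settings, $nd^2\to0$, $a\to0$ and $Mh\,a^{-\bar r}\to0$. By (8), we have $m_2\lesssim1$, $d^{1/2}m_1^2\to0$ and $\mathbb P(A_k\ne0\,|\,\mathcal G_{t_{k-1}})\lesssim ha^{-\bar r}$. Define
$$
\mathcal N=\frac{d}{Th\psi_d}\sum_l\omega_lB_l\sum_{I\subset\text{bin }l}e_I^{(1)}e_I^{(2)} .
$$

The bounds (11) and (15) are $o(S(d))$. In setting (b), so is the sum of the bounds (23) over $j>j_0$. The products of signal and noise correspond to the second term of (13), and their weighted sum has second moment $O(nd^2S(d)^2)$. Therefore
$$
\widehat L^*-L_T=\mathcal N+o_{\mathbb P}(S(d)). \tag{25}
$$

Given $\mathcal H$, the variable $\mathcal N$ is a weighted sum of independent centered variables. Its conditional variance $S_*^2$ equals $\widehat S^2$ with $\eta$ in place of $\hat\eta$. The variables $e_I^{(1)}e_I^{(2)}/\eta_d^2$ have unit variance and bounded third absolute moments, and each weight occurs $h/d$ times. By the Berry–Esseen theorem, on $\{S_*>0\}$,
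$$
\sup_z\big|\mathbb P(\mathcal N\le zS_*\,|\,\mathcal H)-\Phi(z)\big|\lesssim(d/h)^{1/2}\to0. \tag{26}
$$
Also, $\hat\eta\to\eta$ in probability, $\Omega_\gamma\in\mathcal H$, and $S_*^2\asymp S(d)^2\,(M/T)\sum_l\omega_l^2B_l$. By (12), $S_*=O_{\mathbb P}(S(d))$. It remains to bound $S_*$ from below on $\Omega_\gamma$.

Consider a jump at $\tau$ in bin $k$ with $|f(\Delta X_\tau)|>\gamma$. Call it *clean* if all of the following hold:

1. It is more than $30w$ away from $0$ and $T$, and no other such jump lies within $2M+5$ bins.
2. $A_j=0$ for all $j\notin\{k-1,k\}$ with $|j-k|\le2M+5$.
3. $|A_{k-1}+A_k-f(\Delta X_\tau)|\le\gamma/2$.

Such jumps have bounded intensity. By successive conditioning, the expected numbers that violate the first two conditions are $O(w+TMh)$ and $O(TMh\,a^{-\bar r})$. Away from the boundary, the left-hand side in the third condition is at most a multiple of $a+|Z'_{k-1}|+|Z'_k|$ plus the other absolute big jumps in bins $k-1,k,k+1$. By (7) and Markov's inequality, the expected number of violations is $O(Tw)$. Hence only $o_{\mathbb P}(T)$ of these jumps are not clean.

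A clean jump gives $|\omega_l|\ge\gamma/(2M)$ for the $M-1$ indices $l=k+3,\dots,k+M+1$. These index sets are disjoint for different clean jumps. On $\Omega_\gamma$, outside an event of vanishing probability, it follows that $\sum_l\omega_l^2\ge\gamma^3T/(16M)$.

Finally, (12) and $\mathbb P(B_l=0\,|\,\mathcal G_{t_{l-2}})\lesssim q$ give $\sum_l\omega_l^2(1-B_l)=O_{\mathbb P}(qT/M)$. Thus $S_*\gtrsim S(d)$ on $\Omega_\gamma$, outside an event of vanishing probability. Together with (25) and (26), this proves the proposition. ∎
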